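# Second Opinions: How to Compete with API Cascades of Any Length under Adverse Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade calls prediction APIs in a fixed order and returns the first answer whose quality score clears a threshold. When the APIs are arbitrarily dependent, finding even a roughly optimal long cascade is NP-hard. We study markets with *adverse selection*, in which a low score, whether an API's own or a competitor's, is never good news about that API's answer.

For such markets, with any prices and any loss in $[0,1]$, we learn from labeled samples a strategy that respects an expected budget $b$. Its loss is at most $(1+\gamma)\,\mathrm{loss}(s)+\epsilon$ for every cascade $s$, of any length, with expected cost at most $b/\kappa(\gamma)$. The overhead $\kappa(\gamma)=O(\gamma^{-4}\log(2/\gamma))$ depends only on $\gamma$. For fixed $\gamma$ and $\epsilon$, training time is polynomial in the number of APIs.

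The learned strategy sometimes asks for a second opinion after a confident answer, so it is not itself a cascade. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is necessary: an efficient learner that outputs a cascade with constant overhead must multiply a small optimal loss $\lambda$ by $\Omega(\log(1/\lambda))$. We match that factor in fully polynomial time. Under the same hypothesis, the overhead of any efficient learner must grow at least like $\log(1/\gamma)$.

## 1 Introduction

A user of machine learning as a service (MLaaS) can buy answers to the same question from many providers at very different prices. Chen, Zaharia and Zou [1] showed that much of the bill can be saved by calling one service, reading its quality score, and calling another only when the score is low. Their framework, FrugalML, learns such two-call strategies for classification and comes with a guarantee. They left other tasks as an open direction. FrugalGPT [2] later applied longer cascades to text generation, using a heuristic search.

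The underlying question is whether one can efficiently compete with the best cascade of *any* length. There are exponentially many orders and thresholds. Moreover, the accuracy of a stage depends on which inputs the earlier stages pass to it. Without further assumptions, the problem contains agnostic learning of decision lists.

The hard instances let a service be poor in general but excellent on the inputs that others reject. We consider the opposite situation, where rejected inputs are no easier than the rest. For example, a noisy recording may lower every provider's confidence and also make every transcript worse. We call this property *adverse selection*. It allows strong dependence between services and assumes no parametric model.

Even under adverse selection, greedy construction is not enough. Each time a greedy cascade halves the remaining traffic, it may incur as much loss as the optimal cascade does in total. We prove that no efficient way of building a cascade avoids the resulting logarithmic factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor disappears if the strategy may continue after a score clears its threshold.

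**Contributions.** The following results are for markets with adverse selection.

1. We give a learner that comes within a factor $1+\gamma$, plus $\epsilon$, of the loss of every cascade, with a cost overhead depending only on $\gamma$ (Theorem 3). It runs in polynomial time for fixed $\gamma$ and $\epsilon$. The guarantee degrades continuously when adverse selection holds only approximately.
2. We determine what is possible when the output must be a cascade with constant overhead. Loss $O(\lambda\log(1/\lambda))+\epsilon$, for small optimal loss $\lambda$, is achievable in fully polynomial time (Theorem 4). This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5(a)).
3. Under the same hypothesis, we show that an overhead of $\Omega(\log(1/\gamma))$ is necessary for every kind of strategy (Theorem 5(b)).

**Related Work.**

**API cascades:** FrugalML [1] allows arbitrary dependence and lets the second service depend on the first predicted label, but stops after two calls. Our benchmark has unlimited length and a fixed order, so neither class contains the other. Jitkrittum et al. [3] study when deferral by confidence is adequate. Bouchard [4] gives first-order conditions for thresholds in a fixed sequence, and finds little gain beyond two models on five benchmarks. Xu et al. [5] choose adaptive calls by a Bellman recursion over sets of queried models.

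**Search with correlated values:** In Pandora's problem [6], opening a box reveals its value. Constant-factor approximations against fixed-order policies are known under arbitrary correlation [7, 8], and the optimal factor is 4 [9]. These are the closest results to ours. They have much better constants and allow the benchmark more general stopping rules. Their setting corresponds to case (ii) of Lemma 1. In our setting the loss is never observed at deployment, and other services' scores change its conditional mean. Our greedy step and our charging by cost scales come from this literature and from min-sum set cover [10].

**Decision lists and trees:** Kaplan et al. [11] study cheap decision lists when a consistent list exists. With noise, proper learning is NP-hard even in a very weak sense [12], and the polynomial-time guarantee of [13] for disjunctions loses a polynomial factor. Our square-root potential is in the spirit of Kearns and Mansour [14]. We apply it to the conditional loss of the unknown benchmark rather than to a label.

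## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. Hats denote empirical probabilities and means.

**ML Tasks.** An input $x$ is drawn from an unknown distribution. Answers may be labels, transcripts, translations or other objects. Each answer has a loss in $[0,1]$.

**MLaaS Market.** There are $K\ge2$ services. Service $k$ has a price $c_k\ge0$ and returns an answer with loss $\ell_k(x)$ and a score $q_k(x)\in[M]$. The score can be any fixed function of the response, such as a confidence recalibrated for each label. All bounds depend on $M$ only through $\log M$. One of the services represents abstention: it is free, has a constant score and always has loss 1.

The training set contains all scores and losses for $N$ independent inputs. Numbers are assumed to have polynomial bit length.

**Strategies.** A strategy calls services adaptively on the basis of their scores, possibly at random. It then returns the answer of a service it has called. Each called service is paid once. We write $\mathrm{loss}(s)$ and $\mathrm{cost}(s)$ for the expected loss and expected payment.

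A *cascade* is a sequence of stages $(k_1,t_1),\dots,(k_n,t_n)$. It *exits* at the first stage $j$ with $q_{k_j}\ge t_j$ and returns the answer of service $k_j$. The last stage accepts every input. A service may appear more than once. A *randomized cascade* is a finite mixture of cascades.

## 3 Competing with Long Cascades through Second Opinions

This section states the assumption, the algorithm and the guarantees. Proofs are in the appendix.

A *box* is an event that restricts each score to an interval. A box $B'$ is *deferred from* a box $B$ if it is obtained by adding to $B$ zero or more conditions of the form $q_j<t_j$.

**Definition 1.** Let $\alpha\ge1$ and $\xi\ge0$. A market has *$(\alpha,\xi)$-adverse selection* if
$$
\mathbb E[\ell_k\mid B,\ q_k=z']\ \le\ \alpha\,\mathbb E[\ell_k\mid B',\ q_k=z]+\xi \tag{3.1}
$$
for every service $k$, all scores $z\le z'$, and every box $B'$ deferred from a box $B$, whenever both conditioning events have positive probability. We say simply *adverse selection* when $\alpha=1$ and $\xi=0$.

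**Remark 1.** The condition can fail for a specialist that does best where others are unsure. The parameters $\alpha$ and $\xi$ measure such failures. Our algorithms do not need to know them.

### 3.1 Structure of Markets with Adverse Selection

A probability mass function $\mu$ on a finite grid is *affiliated* [15] if $\mu(y\vee y')\mu(y\wedge y')\ge\mu(y)\mu(y')$ for all $y,y'$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

**Lemma 1.** *Adverse selection holds in each of the following cases.*

1. *Case (i): there is a finite-valued latent vector $u$ such that $(u,q_1,\dots,q_K)$ is affiliated and every $\mathbb E[\ell_k\mid u,q]$ is nonincreasing in $(u,q)$.*
2. *Case (ii): the scores have an arbitrary joint law, and every $\mathbb E[\ell_k\mid q]$ is a nonincreasing function of $q_k$ alone.*

Case (i) is the standard monotonicity property of affiliated variables. It includes models in which a latent "ease" of the input lowers every loss, and the scores are conditionally independent signals of ease with monotone likelihood ratios.

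Our building unit is a short greedy piece of a cascade, called a *block*. It starts from a box $h$, accepts at least about a $\rho$ fraction of it, and spends at most about $T$ per accepted input.

> **Algorithm 1: Block$(h,T)$, with parameter $\rho\le1/32$.**
> Set $B=h$ and $p_k=\max(c_k/T,\ \rho/K)$. While $\hat\Pr(B)>(1-\rho)\hat\Pr(h)$:
> 1. For each $k$ with $p_k\le1$, let $t_k$ be the largest $t$ with $\hat\Pr(q_k\ge t\mid B)\ge p_k$.
> 2. Among these services, choose $k$ to minimize $\hat{\mathbb E}[\ell_k\mid B,\ q_k\ge t_k]$.
> 3. Append the stage $(k,t_k)$, with *exit box* $B\cap\{q_k\ge t_k\}$. Replace $B$ by $B\cap\{q_k<t_k\}$.
>
> The final $B$ is the *remainder*.

Each stage removes at least a $(1-\rho)\rho/K$ fraction of the empirical mass of $h$. Hence a block has at most $2K$ stages.

Call the sample *$\eta$-accurate* if, for every box $B$ and every $k$, the estimates of $\Pr(B)$ and $\mathbb E[\ell_k\mathbf 1_B]$ have error at most $\eta$. Given a tolerance $\epsilon_0$, define the *rate* of an exit box $E$ with service $k$ by
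$$
a(E)=\big(\mathbb E[\ell_k\mid E]-\xi-\epsilon_0\big)_+/\alpha\ \in[0,1].
$$

The next lemma says that a block competes with every affordable part of every cascade at once.

**Lemma 2.** *Assume $(\alpha,\xi)$-adverse selection. Let $\Pr(h)\ge\theta>0$, and let the sample be $\eta$-accurate with $\eta\le\min(\epsilon_0,\rho)\rho\theta/(16K)$. Then Block$(h,T)$ has the following properties.*

*(a) Given $h$, it exits with probability at least $\rho/2$.*

*(b) Its expected payment is at most $2T$ times its exit probability, even if every stage is paid separately.*

*(c) Let $J$ be any set of stages of any cascade $s$, and let $c_J$ be the total price of the distinct services in $J$. Let $\ell_s$ be the loss of $s$, and put*
$$
m_J=\Pr(s\text{ exits in }J\mid h),\qquad v_J=\mathbb E[\ell_s\mathbf 1\{s\text{ exits in }J\}\mid h].
$$
*If $\Delta=m_J-4\rho-2c_J/T$ is positive, then every exit box $E$ has $a(E)\le v_J/\Delta$.*

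### 3.2 A Learning Algorithm

A *plan* composes blocks. It starts with the whole input space as its box. At each box it either stops or runs a block and moves to the resulting exit box or remainder. If it stops at an exit box, it returns the answer of the service that produced the exit. If it stops elsewhere, it abstains. Running a block from an exit box is what we call asking for a *second opinion*.

> **Algorithm 2: Strategy Training.**
> **Input:** the sample, the prices, a budget $b>0$, and $\gamma,\epsilon\in(0,1]$.
> 1. Set $\rho$, a finite grid $\mathcal T$, and limits $H$ and $F$ as in Appendix B.
> 2. Build the search tree of all plans that take $T$ from $\mathcal T$ and have at most $H$ blocks and $F$ exits on each path.
> 3. By linear programming, find the mixture of plans with least empirical loss, subject to empirical cost at most $3b/4$. Return it.

**Theorem 3.** *There is a function $\kappa(\gamma)=O(\gamma^{-4}\log(2/\gamma))$ with the following property. Let $\Lambda=\ln(10/(\gamma\epsilon))$. Algorithm 2 uses*
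$$
K^{O(\Lambda/\gamma^2)}\cdot\exp\!\big(O(\Lambda^4/\gamma^3)\big)\cdot\mathrm{poly}\big(\log M,\log(1/\delta)\big)
$$
*samples and time. With probability at least $1-\delta$, its output $\hat s$ satisfies $\mathrm{cost}(\hat s)\le b$. On the same event, if the market has $(\alpha,\xi)$-adverse selection, then*
$$
\mathrm{loss}(\hat s)\le\alpha\big((1+\gamma)\,\mathrm{loss}(s)+\epsilon\big)+\xi
$$
*for every randomized cascade $s$ with $\mathrm{cost}(s)\le b/\kappa(\gamma)$.*

The overhead does not depend on $K$, the prices, the length of $s$, its loss, or $\epsilon$. For fixed $\gamma$, the running time is quasi-polynomial in $K$ and $1/\epsilon$ jointly.

The proof follows the benchmark's conditional loss $v(h)=\mathbb E[\ell_s\mid h]$. By Lemma 2, an exit box $E$ of a suitable block at $h$ has rate at most about $v(h)$. If $v(E)$ is nearly as large as that rate, stopping is competitive. Otherwise the martingale $v$ has fallen by a definite factor, which cannot happen often. Most of the work goes into showing that these repetitions stay cheap at all price scales together. The learner never needs to know $v$, because the linear program finds stopping decisions that are at least as good.

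Without second opinions, the same blocks give a fully polynomial algorithm.

**Theorem 4.** *There is a learner with $\mathrm{poly}(K,1/\epsilon,\log M,\log(1/\delta))$ samples and time that, with probability at least $1-\delta$, outputs a cascade $\hat s$ with $\mathrm{cost}(\hat s)\le b$ and the following property. Under $(\alpha,\xi)$-adverse selection, for every cascade $s$ with cost at most $b/768$ and loss $\lambda$,*
$$
\mathrm{loss}(\hat s)\le4\alpha\lambda\big(1+\ln(1/\lambda)\big)+\xi+\epsilon .
$$
*The first term is read as $0$ when $\lambda=0$.*

## 4 Limits of Efficient Learning

In this section a learner is *efficient* if it runs in time polynomial in $K$, succeeds with probability at least $2/3$, and outputs a strategy that can be executed in polynomial time.

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even for markets with adverse selection and binary scores.*

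*(a) Let $\lambda>0$ be any sufficiently small constant. Suppose that some cascade has loss at most $\lambda$ and cost at most a given $b$. No efficient learner can always output a cascade with loss at most $\frac1{20}\lambda\ln(1/\lambda)$ and cost at most $\lambda^{-1/5}b$.*

*(b) Let $0<\gamma<1/8$ and $0<\kappa<\frac14\ln\frac1{8\gamma}$ be constants. Given $b$, no efficient learner can always output a strategy with cost at most $\kappa b$ whose loss is at most $(1+\gamma)\,\mathrm{loss}(s)+\gamma/2$ for every cascade $s$ of cost at most $b$.*

On the instances of part (a), Theorem 3 with $\gamma=1$ and $\epsilon=\lambda$ reaches loss $3\lambda$ at cost $\kappa(1)b$ in polynomial time. So for small $\lambda$, second opinions achieve what no efficiently found cascade can, although the benchmark is itself a cascade.

**Remark 2.** Theorem 4 fails without adverse selection, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Feldman et al. [12] prove that, for every constant $\lambda>0$, it is NP-hard to find a halfspace with error at most $1/2-\lambda$ on a labeled distribution for which some conjunction has error at most $\lambda$. Create a free service for each pair of a literal and a label, with the literal as its score and the label as its answer. Cascades are then decision lists, which include conjunctions and are halfspaces.

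## 5 Conclusion and Open Problems

Under adverse selection, one can learn to nearly match the loss of any cascade, for any task with bounded loss, at a constant multiple of its cost. The results are theoretical. The constants are large, and we have not measured $\alpha$ or $\xi$ on commercial APIs.

Three questions remain open. The first is the true overhead, which lies between $\log(1/\gamma)$ and $\gamma^{-4}\log(1/\gamma)$ up to constants. The second is whether the exponent of $K$ in Theorem 3 can be made independent of $\epsilon$. The third is whether one can compete with long strategies that choose each next service from the predicted labels, as FrugalML does for its second call.

## Appendix A: Extra Notations

Fix a cascade $s$ and a scale $b_0>0$. Let $Z$ be the payment of $s$ on the input. The input's *class* $I$ is the least integer $i\ge0$ with $Z\le2^ib_0$.

The class is determined by the exit stage, so we also speak of the class of a stage. The distinct services in stages of class at most $i$ have total price at most $2^ib_0$.

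For a box $h$, put
$$
m_i(h)=\Pr(I=i\mid h),\qquad v_i(h)=\mathbb E[\ell_s\mathbf 1\{I=i\}\mid h],\qquad v(h)=\sum_iv_i(h).
$$
Since $2^Ib_0\le\max(b_0,2Z)$,
$$
\sum_{w\ge0}2^wb_0\Pr(I\ge w)\le2b_0+4\,\mathrm{cost}(s). \tag{A.1}
$$

Let $\omega_d=1/((d+1)(d+2))$ for $d\ge0$, so that $\sum_d\omega_d=1$.

For a plan we always count the price of every stage that it executes. This can only overestimate its true cost.

## Appendix B: Algorithm Subroutines

**Parameters.** Algorithm 2 uses
$$
\beta=\frac\gamma{10},\qquad \epsilon_0=\frac\epsilon9,\qquad 
C_\gamma=\frac{1536}{\beta^4}\sum_{d\ge0}\frac{2^{-d}}{\omega_d}\ln\frac1{\beta\omega_d},\qquad \kappa(\gamma)=4C_\gamma,\qquad b_0=\frac b{\kappa(\gamma)} .
$$
The series is $O(\log(1/\beta))$, so $\kappa(\gamma)$ has the stated order. The remaining parameters are
$$
G=\Big\lceil\log_2\frac1{\beta\epsilon_0}\Big\rceil,\qquad \rho=\frac{\beta\omega_G}{16},\qquad F=\Big\lceil\frac{32}{\beta^2}\ln\frac1{\epsilon_0}\Big\rceil,\qquad H=\Big\lceil\frac{8F}\rho\Big\rceil,
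$$
$$
T_{w,d}=\frac{8\cdot2^{w-d}b_0}{\beta\omega_d},\qquad \mathcal T=\{T_{w,d}:0\le d\le w\le G\}.
$$

**Size of the search tree.** A node is specified by at most $H$ choices of $T$ and the outcomes of those blocks. At most $F$ outcomes are exits, and each exit has at most $2K$ possibilities. The number of nodes is therefore at most
$$
S=(4|\mathcal T|)^H(2K)^F .
$$
Each stage produces an exit node, so $S$ also bounds the number of stages. Set $\theta=\epsilon_0/S$.

**Estimating parameters.** Let
$$
\eta=\min\Big\{\frac{\min(\epsilon_0,\rho)\rho\theta}{16K},\ \frac{\epsilon_0}S,\ \frac b{4S\max\mathcal T}\Big\}. \tag{B.1}
$$
There are at most $M^{2K}$ nonempty boxes. By Hoeffding's inequality and a union bound, $N=O(\eta^{-2}(K\log(2M)+\log(1/\delta)))$ samples are $\eta$-accurate with probability at least $1-\delta$.

Every stage has price at most $\max\mathcal T$, because its service has $p_k\le1$. So on an $\eta$-accurate sample, every plan and every mixture of plans satisfies
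$$
|\widehat{\mathrm{loss}}-\mathrm{loss}|\le\epsilon_0,\qquad|\widehat{\mathrm{cost}}-\mathrm{cost}|\le b/4. \tag{B.2}
$$

**The linear program.** Use a nonnegative variable $y(h,o)$ for each node $h$ and each available option $o$, which is either stopping or a value of $T$. At the root these variables sum to 1. At each child of Block$(h,T)$ they sum to $y(h,T)$.

Every mixture of plans gives such a vector. Conversely, every such vector is realized by choosing options with probabilities proportional to $y$. Empirical loss and cost are linear in $y$. The program has size polynomial in $S$, and it is feasible because abstention is free.

## Appendix C: Missing Proofs

### C.1 Helpful Lemmas

We use three published results.

- **Doob's maximal inequality.** A nonnegative martingale with initial value $V_0$ reaches level $y>0$ with probability at most $V_0/y$.
- **The four functions theorem [16].** Suppose nonnegative functions on a finite grid satisfy $f_1(y)f_2(y')\le f_3(y\vee y')f_4(y\wedge y')$ for all $y,y'$. Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.
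- **Hardness of set cover [17].** For every constant $c>0$, approximating set cover on a universe $U$ within $(1-c)\ln|U|$ is NP-hard.

The following consequence is standard.

**Lemma 6.** *Fix $\varphi\in(0,1)$ and $0<C<\ln(1/\varphi)$. Suppose that a randomized polynomial-time algorithm, given $d$ and a set system with a cover of size at most $d$, finds with constant positive probability at most $Cd$ sets that cover all but a $\varphi$ fraction of the universe. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Success can be checked, so its probability can be amplified. Try every $d$, and apply the algorithm repeatedly to the uncovered elements. For the optimal $d$, this gives a full cover of size at most $Cd(1+\ln|U|/\ln(1/\varphi))$. For large $|U|$, that is at most $(1-c)d\ln|U|$ for some constant $c>0$. ∎

### C.2 Proof of Lemma 1

Case (ii) is immediate, because the two sides of (3.1) are values of the same nonincreasing function at $z'$ and at $z$.

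For case (i), let $E=B\cap\{q_k=z'\}$ and $E'=B'\cap\{q_k=z\}$, viewed as sets of values of $(u,q)$. If $y\in E$ and $y'\in E'$, then $y\vee y'\in E$ and $y\wedge y'\in E'$.

Let $f=\mathbb E[\ell_k\mid u,q]$. Affiliation and the monotonicity of $f$ show that
$$
f_1=\mu f\mathbf 1_E,\qquad f_2=\mu\mathbf 1_{E'},\qquad f_3=\mu\mathbf 1_E,\qquad f_4=\mu f\mathbf 1_{E'}
$$
satisfy the hypothesis of the four functions theorem. Its conclusion is $\mathbb E[f\mid E]\le\mathbb E[f\mid E']$. ∎

### C.3 Proof of Lemma 2

Put $\zeta=\min(\epsilon_0,\rho)/4$. Let $B$ be the current box in some iteration, and let $E=B\cap\{q_k\ge t_k\}$ be any candidate considered there. Then
$$
\hat\Pr(h)\ge\frac\theta2,\qquad \hat\Pr(B)\ge\frac\theta4,\qquad \hat\Pr(E)\ge p_k\hat\Pr(B)\ge\frac{\rho\theta}{4K}\ge\frac\eta\zeta .
$$
Hence the true probabilities of $h$, $B$ and $E$ are within factors $1\pm\zeta$ of the empirical ones. The mean loss on $E$ is estimated within $2\zeta$. Also,
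$$
\Pr(B\mid h)\ge(1-\rho)\frac{1-\zeta}{1+\zeta}\ge1-2\rho. \tag{C.1}
$$

(a) The exit boxes have total empirical mass at least $\rho\hat\Pr(h)$. Their true probability given $h$ is therefore at least $\rho(1-\zeta)/(1+\zeta)\ge\rho/2$.

(b) A stage with service $k$ and exit box $E$ contributes
$$
c_k\Pr(B)\le Tp_k(1+\zeta)\hat\Pr(B)\le T(1+\zeta)\hat\Pr(E)\le2T\Pr(E).
$$
Now sum over the stages.

(c) Fix an iteration with current box $B$, and fix $\sigma>v_J/\Delta$. Partition $B\cap\{s\text{ exits in }J\}$ into cells according to the exit stage of $s$ and the score of that stage's service. Discard cells of probability zero. Call a cell *good* if the mean of $\ell_s$ on it is at most $\sigma$.

Given $h$, the cells that are not good have total probability at most $v_J/\sigma<\Delta$. By (C.1), the good cells have probability greater than
$$
m_J-2\rho-\Delta=2\rho+2c_J/T\ \ge\sum_{k\text{ used in }J}2p_k .
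$$
This holds given $h$, and hence also given $B$. So there is a service $k$ whose good cells have probability greater than $2p_k$ given $B$. In particular $p_k\le1$.

Take a good cell of this service with the least score $z$. It has the form $B'\cap\{q_k=z\}$, where $B'$ adds to $B$ the conditions that all earlier stages of $s$ reject. Thus $B'$ is deferred from $B$, and (3.1) gives
$$
\mathbb E[\ell_k\mid B,\ q_k=z']\le\alpha\sigma+\xi
$$
for every $z'\ge z$ of positive probability given $B$.

Moreover, $\Pr(q_k\ge z\mid B)>2p_k$. Therefore
$$
\hat\Pr(B,\ q_k\ge z)\ge2p_k(1-\zeta)\hat\Pr(B)-\eta\ge(2-3\zeta)p_k\hat\Pr(B)\ge p_k\hat\Pr(B).
$$
It follows that $t_k\ge z$, so the candidate of service $k$ has true mean loss at most $\alpha\sigma+\xi$. The selected candidate is worse by at most $4\zeta\le\epsilon_0$, so its rate is at most $\sigma$. Let $\sigma$ decrease to $v_J/\Delta$. ∎

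### C.4 Proof of Theorem 3

Fix an $\eta$-accurate sample. All probabilities below refer to a fresh input. The main step is to show that the search tree contains a good plan.

**Lemma 7.** *Assume $(\alpha,\xi)$-adverse selection. For every cascade $s$, the search tree contains a plan with*
$$
\mathrm{loss}\le\alpha(1+\gamma)\,\mathrm{loss}(s)+\xi+\alpha\epsilon_0\Big(6+\frac{\mathrm{cost}(s)}{b_0}\Big),\qquad
\mathrm{cost}\le C_\gamma\big(b_0+\mathrm{cost}(s)\big).
$$

*Proof.* We only need existence, so the plan may depend on $s$ and on the true distribution.

**Step 1: choosing the blocks.** For a box $h$, let $w$ be the least nonnegative integer with $\Pr(I>w\mid h)\le\beta$. Then
$$
\Pr(I\ge w\mid h)>\beta. \tag{C.2}
$$
Let $d$ be the least integer in $\{0,\dots,w\}$ with $m_{w-d}(h)\ge\beta\omega_d$. It exists because the classes up to $w$ have mass at least $1-\beta>\beta=\beta\sum_d\omega_d$. Call $(w,d)$ the *type* of $h$, and put $i=w-d$. By the minimality of $d$,
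$$
\Pr(I\le i\mid h)\ge1-2\beta .
$$

Suppose $\Pr(h)\ge\theta$ and $w\le G$, and consider Block$(h,T_{w,d})$. Apply Lemma 2(c) twice, once with the stages of class at most $i$ and once with the stages of class exactly $i$. In both cases
$$
4\rho+2c_J/T_{w,d}\le\beta\omega_d/4+\beta\omega_d/4=\beta\omega_d/2 .
$$
Every exit box $E$ therefore satisfies both
$$
a(E)\le\frac{v(h)}{1-3\beta} \tag{C.3}
$$
and
$$
a(E)\le\frac{2v_i(h)}{\beta\omega_d}. \tag{C.4}
$$

**Step 2: the plan.** The plan keeps an *allowance* $A$, initially $\epsilon_0$. At a box $h$ it applies the first rule that fits.

1. If $h$ is an exit box with $(1-4\beta)a(h)\le v(h)+A$, it *accepts* $h$ and stops. Any other exit box is called *rejected*.
2. It *gives up* and stops if $\Pr(h)<\theta$, if the type of $h$ has $w>G$, or if the path already contains $F$ exits or $H$ blocks.
3. Otherwise let $(w,d)$ be the type of $h$. If no earlier block on the path had this type, it increases $A$ by $\beta\omega_dv_{w-d}(h)$. It then runs Block$(h,T_{w,d})$.

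Let $h_0\supseteq h_1\supseteq\cdots$ be the boxes visited between blocks, held constant once the plan stops. For every bounded random variable $f$, the sequence $\mathbb E[f\mid h_n]$ is a martingale.

**Step 3: rejections are rare.** Suppose the plan is at a box $h$ with allowance at least $A_0>0$. Let $R$ be the number of later rejected exits. We claim that
$$
\mathbb E\big[(1+\beta^2/8)^R\mid h\big]\le\sqrt{1+v(h)/A_0}. \tag{C.5}
$$

Put $V_n=v(h_n)+A_0$ and $X=V_{n+1}/V_n$, so that $\mathbb E[X\mid h_n]=1$. We always have $\sqrt X\le(1+X)/2$. If $h_{n+1}$ is a rejected exit, then (C.3) gives
$$
V_{n+1}<(1-4\beta)\,a(h_{n+1})\le(1-\beta)\,v(h_n).
$$
In that case $X\le1-\beta$, and so
$$
\frac{1+X}{2\sqrt X}=\cosh\big(\tfrac12\ln X\big)\ge1+\beta^2/8 .
$$
Let $R_n$ count the rejections after $h$ up to time $n$. The two inequalities show that $\sqrt{V_n}\,(1+\beta^2/8)^{R_n}$ is a supermartingale. Since $V_n\ge A_0$, this proves (C.5).

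Jensen's inequality and $\ln(1+\beta^2/8)\ge\beta^2/16$ then give
$$
\mathbb E[R\mid h]\le8\beta^{-2}\ln\big(1+v(h)/A_0\big). \tag{C.6}
$$

**Step 4: giving up is rare.** There are four causes.

- *A small box.* The nodes of probability less than $\theta$ have total probability at most $S\theta=\epsilon_0$.
- *A type with $w>G$.* This requires $\Pr(I>G\mid h_n)>\beta$. By the inequalities of Doob and Markov, its probability is at most $2^{-G}\mathrm{cost}(s)/(\beta b_0)\le\epsilon_0\,\mathrm{cost}(s)/b_0$.
- *Reaching $F$ rejected exits.* Apply (C.5) at the root with $A_0=\epsilon_0$. The probability is at most $\sqrt{1+1/\epsilon_0}\,\exp(-\beta^2F/16)\le\epsilon_0$.
- *Reaching $H$ blocks.* Each block exits with conditional probability at least $\rho/2$. Hence $2^{-\#\text{exits}}(1-\rho/4)^{-\#\text{blocks}}$ is a supermartingale. There are at most $F$ exits, so the probability is at most $2^F(1-\rho/4)^H\le e^{-F}\le\epsilon_0$.

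In total, the plan gives up with probability at most $\epsilon_0(3+\mathrm{cost}(s)/b_0)$.

**Step 5: the loss.** For a fixed type $(w,d)$, the boxes at which that type is first used are disjoint. Its expected contribution to the allowance is thus at most $\beta\omega_dv_{w-d}(h_0)$. Summing over types, the final allowance satisfies
$$
\mathbb E[A]\le\epsilon_0+\beta\sum_d\omega_d\sum_iv_i(h_0)=\epsilon_0+\beta\,\mathrm{loss}(s).
$$

An accepted box $E$ has mean loss at most $\alpha(v(E)+A)/(1-4\beta)+\xi+\epsilon_0$. The accepted boxes are disjoint, so together they contribute at most
$$
\alpha\,\frac{(1+\beta)\,\mathrm{loss}(s)+\epsilon_0}{1-4\beta}+\xi+\epsilon_0 .
$$
Since $\beta\le1/10$, we have $(1+\beta)/(1-4\beta)\le1+10\beta=1+\gamma$ and $1/(1-4\beta)\le2$. Adding the probability from Step 4 proves the loss bound.

**Step 6: the cost.** Let $N_{w,d}$ count the exits from blocks of type $(w,d)$. By Lemma 2(b),
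$$
\mathrm{cost}\le\sum_{w,d}2T_{w,d}\,\mathbb E[N_{w,d}]. \tag{C.7}
$$
By (C.2) and Doob's inequality, type $(w,d)$ is used with probability at most $\Pr(I\ge w)/\beta$.

Condition on the box $g$ at which the type is first used, and put $i=w-d$. If $v_i(g)=0$, then $v_i$ stays zero. By (C.4), any exit from a block of this type is then accepted, so $N_{w,d}\le1$.

Now suppose $v_i(g)>0$. From $g$ onward the allowance is at least $A_0=\beta\omega_dv_i(g)$. Let $Y\ge1$ be the maximum of $v_i(h_n)/v_i(g)$ from $g$ onward. Doob's inequality gives $\Pr(Y\ge y\mid g)\le1/y$, and hence $\mathbb E[\ln Y\mid g]\le1$.

Let $E$ be the first exit from a block of this type, if there is one. If $E$ is accepted, then $N_{w,d}=1$. If $E$ is rejected, then $v(E)\le a(E)$, and (C.4) gives
$$
1+\frac{v(E)}{A_0}\le1+\frac{2Y}{(\beta\omega_d)^2}\le\frac{3Y}{(\beta\omega_d)^2}.
$$
In that case $N_{w,d}\le2+R$, where $R$ counts the rejections after $E$. Apply (C.6) at $E$ and then average over $E$:
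$$
\mathbb E[N_{w,d}\mid g]\le2+\frac8{\beta^2}\Big(1+\ln3+2\ln\frac1{\beta\omega_d}\Big)\le\frac{24}{\beta^2}\ln\frac1{\beta\omega_d}.
$$
The last inequality uses $\beta\le1/10$ and $\beta\omega_d\le1/20$.

Substituting in (C.7),
$$
\mathrm{cost}\le\frac{384}{\beta^4}\Big(\sum_{w\ge0}2^wb_0\Pr(I\ge w)\Big)\Big(\sum_{d\ge0}\frac{2^{-d}}{\omega_d}\ln\frac1{\beta\omega_d}\Big).
$$
By (A.1), this is at most $C_\gamma(b_0+\mathrm{cost}(s))$. ∎

We can now prove Theorem 3. Let $s$ be a randomized cascade with cost at most $b_0$. Both bounds in Lemma 7 are affine in the loss and cost of the benchmark. Averaging over the components of $s$ gives a mixture of plans with
$$
\mathrm{cost}\le2C_\gamma b_0=b/2,\qquad \mathrm{loss}\le\alpha(1+\gamma)\,\mathrm{loss}(s)+\xi+7\alpha\epsilon_0 .
$$
By (B.2), this mixture is feasible for the linear program, and the true loss of the output exceeds its loss by at most $2\epsilon_0$. Since $9\epsilon_0=\epsilon$ and $\alpha\ge1$, the loss bound follows.

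By (B.2) again, the output has true cost at most $b$. This part uses no assumption on the market.

Finally, $G=O(\Lambda)$, $F=O(\Lambda/\gamma^2)$, $H=O(\Lambda^3/\gamma^3)$ and $|\mathcal T|=O(\Lambda^2)$. The sample size and running time are polynomial in $S$, $1/\gamma$, $1/\epsilon$, $\log M$ and $\log(1/\delta)$. This gives the stated bound. ∎

### C.5 Proof of Theorem 4

Use the parameters
$$
\rho=\frac1{32},\qquad\theta=\epsilon_0=\frac\epsilon4,\qquad b_0=\frac b{768},\qquad G=\Big\lceil\log_2\frac2{\epsilon_0}\Big\rceil,\qquad H=\Big\lceil64\ln\frac1{\epsilon_0}\Big\rceil,
$$
and the grid $\mathcal T=\{16\cdot2^wb_0:0\le w\le G\}$.

For each nondecreasing sequence of at most $H$ grid values, run the corresponding blocks, each on the remainder of the previous one. Accept every exit, and abstain on the last remainder. This gives at most $2^{H+G+1}=\mathrm{poly}(1/\epsilon)$ cascades, each with at most $S=2KH+1$ stages.

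Return the one with least empirical loss among those with empirical cost at most $3b/4$. With $\eta$ given by (B.1), polynomially many samples suffice for Lemma 2 and (B.2). In particular the output costs at most $b$.

Fix a cascade $s$ with cost at most $b_0$ and loss $\lambda$. We exhibit a good sequence. Let $u_n$ be the probability of the remainder after $n$ blocks, with $u_0=1$. While $u_n\ge\epsilon_0$, let $w_n$ be the least $w\ge0$ with $\Pr(I>w)\le u_n/2$, and use $T=16\cdot2^{w_n}b_0$.

The sequence $w_n$ is nondecreasing, and Markov's inequality gives $w_n\le G$. By Lemma 2(a), $u_{n+1}\le(1-1/64)u_n$, so at most $H$ blocks are used.

**Loss.** Apply Lemma 2(c) with the stages of class at most $w_n$. Then $m_J\ge1/2$, $\Delta\ge1/2-1/8-1/8=1/4$ and $v_J\le\lambda/u_n$. The probability-weighted sum of the rates is therefore at most
$$
\sum_n(u_n-u_{n+1})\min\Big(1,\frac{4\lambda}{u_n}\Big)\le\int_0^1\min\Big(1,\frac{4\lambda}u\Big)\,du\le4\lambda\Big(1+\ln\frac1\lambda\Big).
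$$
Including the final abstention, this cascade has loss at most $4\alpha\lambda(1+\ln(1/\lambda))+\xi+2\epsilon_0$.

**Cost.** If $w_n=w$, then $u_n\le2\Pr(I\ge w)$. So the blocks with $w_n=w$ have total exit probability at most $2\Pr(I\ge w)$. By Lemma 2(b) and (A.1), the cost is at most
$$
64\sum_w2^wb_0\Pr(I\ge w)\le384\,b_0=b/2 .
$$

By (B.2), this cascade passes the empirical cost test, and the output is worse in loss by at most $2\epsilon_0$. ∎

### C.6 Proof of Theorem 5

Let $S_1,\dots,S_n\subseteq U$ be a set system with a cover of size at most $d$. We write the two score values as 0 and 1. Both markets below can be sampled in polynomial time, up to a negligible rounding error.

**Part (a).** Put $r=\sqrt\lambda$ and $p=r/d$. With probability $r$ the input is *hard*. Otherwise it is *easy* and carries a uniformly random element $u\in U$.

Each set $S_k$ has a free service and an independent noise bit, equal to 1 with probability $p$. The score $q_k$ is 1 if the noise bit is 1, or if the input is easy and $u\in S_k$. Otherwise $q_k=0$. The loss $\ell_k$ is 0 if the input is easy and $q_k=1$, and is 1 otherwise. There is also an *oracle* service with price 1, a constant score and loss 0.

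*This market has adverse selection.* Inequality (3.1) is trivial for the oracle and for abstention. For a set service it is trivial when $z=0$, since the right side is then 1.

When $z=z'=1$, both sides are conditional probabilities that the input is hard. The box $B'$ sets to zero some number $j$ of further scores that were unconstrained in $B$. Given $B$ and $q_k=1$, this happens with probability $(1-p)^j$ on hard inputs and at most $(1-p)^j$ on easy inputs. By Bayes' rule, the probability of a hard input does not decrease.

*A good cascade exists.* Call the services of the cover with threshold 1, and then call the oracle. The loss is at most $r\cdot dp=\lambda$, and the cost is at most $b=r$.

*A learned cascade gives a partial cover.* Suppose a cascade has loss at most $\frac1{20}\lambda\ln(1/\lambda)$ and cost at most $\lambda^{-1/5}r=\lambda^{3/10}$. Delete any stage that accepts nothing. Let $\mathcal S$ consist of the set services that appear up to and including the first stage that accepts everything.

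A hard input with a noise bit equal to 1 in $\mathcal S$ has loss 1. Hence
$$
1-(1-p)^{|\mathcal S|}\le y:=\frac r{20}\ln\frac1\lambda\le\frac12 .
$$
It follows that $p|\mathcal S|\le-\ln(1-y)\le2y$, that is,
$$
|\mathcal S|\le\frac d{10}\ln\frac1\lambda .
$$

Let $\phi$ be the fraction of $U$ that $\mathcal S$ leaves uncovered. With probability at least $(1-r)\phi(1-y)\ge\phi/4$, the input is easy and all scores in $\mathcal S$ are zero. Such an input incurs either loss 1 or payment 1. Therefore
$$
\frac\phi4\le\lambda^{3/10}+\frac\lambda{20}\ln\frac1\lambda ,
$$
which gives $\phi\le\lambda^{1/4}$ for all sufficiently small $\lambda$. Lemma 6 applies with $\varphi=\lambda^{1/4}$ and $C=\frac1{10}\ln(1/\lambda)<\ln(1/\varphi)$.

**Part (b).** Each set has a service with price 1 and loss $\ell_k=1-q_k$. With probability $1/2$, all their scores are zero. Otherwise $q_k=\mathbf 1\{u\in S_k\}$ for a uniformly random $u\in U$. Adverse selection holds by case (ii) of Lemma 1. The cover, followed by abstention, is a cascade with loss $1/2$ and cost at most $b=d$.

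Suppose a strategy has cost at most $\kappa d$ and loss at most $1/2+\gamma$. Run it on the all-zero scores. Let $\mathcal S$ be the random collection of set services that it calls, and let $\phi$ be the fraction of $U$ that they leave uncovered.

The all-zero scores have probability at least $1/2$, so $\mathbb E|\mathcal S|\le2\kappa d$. With the same internal coins, an uncovered element produces the same transcript and has loss 1. So the loss is at least $1/2+\mathbb E[\phi]/2$, and $\mathbb E[\phi]\le2\gamma$.

By Markov's inequality, with probability at least $1/4$ we have both $|\mathcal S|\le4\kappa d$ and $\phi\le8\gamma$. Lemma 6 applies with $\varphi=8\gamma$ and $C=4\kappa<\ln(1/\varphi)$. ∎
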